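# Effective resistance and exact consensus on undirected networks with random inertias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opinion dynamics on an arbitrary connected, undirected, weighted network. One leader is controlled, and the $N$ followers have independent random inertias in $[1,2]$ with bounded densities. Let $H$ be the total effective resistance between the followers and the leader. For the linear system, the time needed to reach consensus exactly, with a control no larger than the initial opinions, is always at least $H/25$ and, with high probability, at most $CH\log N$. Both bounds are attained up to constants. With high probability, exact consensus is also reached in time $CH\log^2N$ under a nonlinearity $G/H$ that is linear up to a quadratic error at the origin. If $G$ is Lipschitz and at bounded distance from a linear function, this holds for all initial data, at a cost polynomial in $N$. If $G$ satisfies a one-sided stability condition, it holds for bounded data, at a cost independent of $N$. The main tool is a quantitative Kalman condition that requires no geometric structure of the graph.

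## 1 Introduction

How long does one individual need in order to bring a large population to complete agreement, and how does the answer depend on the social network?

Ruiz-Balet and Zuazua [20] studied this question for a homogeneous chain of $N$ agents controlled at its ends. When the nonlinearity is divided by $N^2$, they reach an exponentially small neighbourhood of consensus in a time of order $N^2$, at bounded cost. Their proof regards the chain as a discretized heat equation. They leave open the treatment of general networks and the removal of the remainder.

Here we address both problems, for agents whose inertias are slightly random. The quantity that replaces $N^2$ on a general network turns out to be a sum of effective resistances.

Consider agents $0,1,\dots,N$ with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$. We call this a *network* if the graph of positive weights is connected. Degrees and weights are otherwise unrestricted. Agent $0$ is the leader, and its opinion is the control. Follower $i$ has an inertia $m_i\in[1,2]$ and obeys

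$$
\dot y_i=\frac1{m_i}\sum_{j=0}^N a_{ij}(y_j-y_i)+\frac{G(y_i)}{H},\qquad 1\le i\le N,\qquad y_0=u(t). \tag{1}
$$

The factor $H$ is defined in (3) below. The target is the consensus state $y=(y_1,\dots,y_N)=0$.

Let $L$ be the $N\times N$ grounded Laplacian, with $L_{ii}=\sum_{j=0}^Na_{ij}$ and $L_{ij}=-a_{ij}$ for $i\ne j$. Put $M=\operatorname{diag}(m_i)$, $A=M^{-1}L$ and $\mathbf 1=(1,\dots,1)^T$. With $G$ acting componentwise, (1) reads

$$
\dot y=-A(y-u\mathbf 1)+G(y)/H,\qquad y(0)=y^0. \tag{2}
$$

We write $\|y\|=\max_i|y_i|$, and $|y|$ for the norm of the scalar product

$$
\langle y,z\rangle=\sum_i m_iy_iz_i\Big/\sum_i m_i .
$$

The matrix $A$ is self-adjoint for this product. Let $0<\mu_1\le\dots\le\mu_N$ be its eigenvalues, let $\psi_j$ be orthonormal eigenvectors, and put $\beta_j=\langle\mathbf 1,\psi_j\rangle$.

The number $R_i=(L^{-1})_{ii}$ is the effective resistance between agent $i$ and the leader. We set

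$$
H=\sum_{i=1}^N m_iR_i=\sum_{k=1}^N\frac1{\mu_k},\qquad \widetilde H=\sum_{k=1}^N\frac{1+\log k}{\mu_k}. \tag{3}
$$

For a homogeneous chain, $H$ and $\widetilde H$ are both of order $N^2$, so (1) has the scaling of [20].

Some heterogeneity is needed for exact control. In a star with equal weights and inertias, led from its centre, two followers with different initial opinions never agree. We therefore make the following assumption.

**(R)** The inertias are independent random variables with values in $[1,2]$ and densities bounded by $1/\delta$.

For instance, they may be uniform on $[1,1+\delta]$. The control is allowed to depend on their values. Given $0<\varepsilon\le1/3$, we put

$$
\ell=\log\frac{N}{\delta\varepsilon},\qquad\text{so that}\qquad \ell\ge1,\quad H\le\widetilde H\le \ell H .
$$

**Theorem 1.** *For every $\Gamma\ge1$ there are constants $C$ and $\lambda_0$, depending only on $\Gamma$, with the following property. Take any network, assume (R), and put $T=C\ell\widetilde H$. With probability at least $1-\varepsilon$, statements (i) and (ii) hold for every locally Lipschitz $G$ such that, for some $|\gamma|\le\Gamma$,*

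$$
|G(s)-\gamma s|\le\Gamma s^2\qquad(|s|\le1). \tag{4}
$$

*(i) Suppose that $G$ is $\Gamma$-Lipschitz and that $|G(s)-\kappa s|\le\Gamma$ on $\mathbb R$ for some $\kappa$. Then every $y^0\in\mathbb R^N$ is steered to $y(T)=0$ by a continuous control with*

$$
\|u\|_\infty\le C\sigma^{-C}\|y^0\|.
$$

*Here $\sigma$ is the smallest of the numbers $1$, $|\beta_j|$ and $H|\mu_j-\mu_k|$ ($k\neq j$), where the indices range over the eigenvalues not exceeding $\lambda_0/H$. There are at most $\lambda_0$ such eigenvalues, and $\sigma\ge e^{-C\ell}$.*

*(ii) Suppose that $sG(s)\le(1-1/\Gamma)s^2$ on $\mathbb R$. Then every $y^0$ with $\|y^0\|\le N$ is steered to $y(T)=0$ by a continuous control with $\|u\|_\infty\le\|y^0\|$.*

The second theorem shows that $H$ is the correct time scale on each network. For $G=0$, let $K(T)\in[0,\infty]$ be the least constant such that every $y^0$ can be steered to $y(T)=0$ with $\|u\|_\infty\le K(T)\|y^0\|$. Define the *consensus time* $T_c=\inf\{T:K(T)\le1\}$, and put

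$$
\omega(r)=\sum_{k=1}^N\log\Big(1+\frac r{\mu_k}\Big),\qquad \Lambda(T)=\sup_{r\ge0}\big(\omega(r)-Tr\big).
$$

**Theorem 2.** *For every network, every choice of inertias and every $T>0$,*

$$
\log\big(1+K(T)\big)\ge\frac2\pi\,\Lambda(3T). \tag{5}
$$

*There is an absolute constant $C_*$ such that, under (R) and with probability at least $1-\varepsilon$,*

$$
\log K(T)\le C_*\ell\,\Lambda\Big(\frac T{C_*\ell}\Big)-\frac T{4H}\qquad\text{for all }T>0. \tag{6}
$$

*In particular, $T_c\ge H/25$ always, and $T_c\le C_*\ell H$ with probability at least $1-\varepsilon$.*

**Remark.**

- The heterogeneity may be very weak. If $\delta$ and $\varepsilon$ are negative powers of $N$, then $\ell$ is still of order $\log N$, and the cost in Theorem 1(i) is polynomial in $N$.
- With unit weights, $H\le N(N+1)$ on every connected graph. Up to logarithms, the horizon $N^2$ of [20] therefore suffices for every topology and every position of the leader.
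- In Theorem 1(i) the Lipschitz constant is arbitrary, so consensus may be unstable. The function $se^{-s^2}$ simulated in [20] is included. The cost is independent of $N$ whenever $\sigma$ stays away from zero, a condition on a bounded number of slow modes.
- Theorem 1(ii) has no growth condition. It includes $G(s)=s/2-s^3$.
- Both bounds on $T_c$ are attained up to constants. In general, the horizon in (ii) cannot be shortened by more than a constant factor, and polynomial growth of the cost in (i) cannot be avoided. See Section 5.
- Our assumptions on $G$ are stronger than the global Lipschitz condition under which [20] obtains approximate consensus on the chain.

Earlier estimates that are uniform in $N$ rely on a grid structure. Exact results for linear chains are given in [2, 3]. The Carleman estimates of [4], on which [20] is based, allow nonlinear terms but leave a remainder. Lü and Wang [13] recently removed this remainder on uniform one-dimensional grids, for bounded time-dependent potentials.

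On an arbitrary connected graph, controllability from one agent is known for generic weights [9, 18, 19]. Those results are qualitative. Quantitative work on general networks has largely produced lower bounds: with few inputs, reaching an arbitrary state requires an energy that grows very rapidly with $N$ [15, 16]. The trace of $L^{-1}$ is known as a measure of robustness to noise, and is used for selecting leaders [7, 17]. To our knowledge, it had not been identified as the time scale of exact control.

The main new ingredient is Proposition 6. It bounds from below a product of eigenvalue gaps and eigenvector coefficients, by a quantity that dissipation compensates in time $C\ell H$. We vary one random parameter at a time, as in Wegner's estimate [21], and combine this with a path expansion and Cartan's lemma. The other tools are adaptations of known ones:

- the moment method [6], with convolutions of box functions as in [10, §1.3];
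- the cone inequality from the theory of inertial manifolds [8, 14];
- a quadratic iteration on shrinking time intervals, in the spirit of [1, 12].

The paper is organized as follows.

- Section 2 collects the analytic tools.
- Section 3 proves the quantitative Kalman condition and Theorem 2.
- Section 4 proves Theorem 1.
- Section 5 treats examples and optimality, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Elementary facts

The two norms satisfy $|y|\le\|y\|\le\sqrt{2N}\,|y|$.

The entries of $e^{-tA}$ and of $A\mathbf 1$ are nonnegative, and $e^{-tA}\mathbf 1+\int_0^te^{-sA}A\mathbf 1\,ds=\mathbf 1$. Hence, when $G=0$,

$$
\|y(t)\|\le\max\{\|y^0\|,\|u\|_\infty\}. \tag{7}
$$

Still for $G=0$, projection on $\psi_j$ gives

$$
e^{\mu_jT}\langle y(T),\psi_j\rangle=\langle y^0,\psi_j\rangle+\mu_j\beta_j\int_0^Te^{\mu_jt}u(t)\,dt. \tag{8}
$$

The function $\omega$ is increasing and concave, with $\omega(0)=0$ and $\omega'(0)=H$. Moreover,

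$$
\log(1+Hr)\le\omega(r)\le Hr,\qquad \omega(\mu_j)\ge\log2,\qquad \mu_j\ge j/H. \tag{9}
$$

Thus $\Lambda$ is nonnegative, nonincreasing, and zero on $[H,\infty)$. Taking $r=1/T$ in its definition gives

$$
H/T\le e^{1+\Lambda(T)}. \tag{10}
$$

For $j\in J\subset\{1,\dots,N\}$ put

$$
d_j^J=\prod_{k\in J\setminus\{j\}}\Big(1-\frac{\mu_j}{\mu_k}\Big),
$$

and write $d_j$ when $J$ is the full index set. We have $|\beta_j|\le1$, $|1-\mu_j/\mu_k|\le1+\mu_j/\mu_k$ and $1/\mu_k\le H$. Consequently

$$
|\beta_j|\ge e^{-\omega(\mu_j)}|\beta_jd_j|,\qquad H|\mu_j-\mu_k|\ge e^{-\omega(\mu_j)}|\beta_jd_j|\quad(k\ne j). \tag{11}
$$

### 2.2 Cartan's estimate

**Lemma 3** ([11, Chapter I, Theorem 11]). *Let $f$ be holomorphic for $|z|\le2e\varrho$, with $f(0)=1$ and $\log|f|\le W$ on that disc. Let $0<\eta\le3e/2$. Outside a family of discs whose radii add up to at most $4\eta\varrho$, one has*

$$
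\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)W\qquad(|z|\le\varrho).
$$

### 2.3 Biorthogonal functions

The following construction needs no information on the distribution of the eigenvalues.

**Lemma 4.** *Let $j\in J\subset\{1,\dots,N\}$, $r\ge0$ and $\tau>0$. There is a real continuous function $w_j$ on $\mathbb R$, supported in $[0,4\omega'(r)+2\tau]$, such that*

$$
\|w_j\|_\infty\le\frac{e^{\omega(r)}}\tau,\qquad \int e^{\mu_kt}w_j(t)\,dt=\begin{cases}d_j^J,&k=j,\\0,&k\in J\setminus\{j\}.\end{cases}
$$

*Proof.* Let $\chi$ be the convolution of the uniform probability densities on $[0,4/(\mu_k+r)]$, for $k\in J\setminus\{j\}$, and of two uniform densities on $[0,\tau]$. Its support lies in the stated interval. Consider the distribution

$$
w=\prod_{k\in J\setminus\{j\}}\big(1+\mu_k^{-1}\partial_t\big)\chi .
$$

We use the inequality $|\sin 2x|/|2x|\le(1+x^2)^{-1/2}$. For $|x|<\pi/2$ it follows from $|\sin x|\le|x|\le|\tan x|$, and otherwise from $4x^2\ge1+x^2$. The index $k$ therefore contributes to $|\widehat w(\xi)|$ a factor at most

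$$
\left(\frac{1+\xi^2/\mu_k^2}{1+\xi^2/(\mu_k+r)^2}\right)^{1/2}\le1+\frac r{\mu_k}.
$$

It follows that

$$
|\widehat w(\xi)|\le e^{\omega(r)}\frac{\sin^2(\tau\xi/2)}{(\tau\xi/2)^2}.
$$

By Fourier inversion, $w$ is continuous and $\|w\|_\infty\le e^{\omega(r)}/\tau$. Integration by parts gives

$$
\int e^{zt}w\,dt=\prod_{k\in J\setminus\{j\}}\Big(1-\frac z{\mu_k}\Big)\int e^{zt}\chi\,dt .
$$

To obtain $w_j$, divide $w$ by $\int e^{\mu_jt}\chi\,dt$, which is at least $1$. ∎

## 3 The impact of the network on the cost of control

The Kalman condition for the linear system says that $\beta_jd_j\ne0$ for every $j$. By (8) and Lemma 4, the size of these same products governs the cost. We estimate them directly, without separating gaps from eigenvectors.

### 3.1 A path expansion

Introduce the polynomials

$$
q(z)=\prod_{k=1}^N\Big(1-\frac z{\mu_k}\Big)=\frac{\det(L-zM)}{\det L},\qquad p(z)=q(z)\,(I-zA^{-1})^{-1}\mathbf 1 .
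$$

The second is vector valued, with components $p_x$, $1\le x\le N$.

**Lemma 5.** *For every follower $x$, the polynomial $p_x$ does not depend on $m_x$, and*

$$
p_x(0)=1,\qquad |p_x(z)|\le e^{\omega(|z|)}\quad(z\in\mathbb C),\qquad p_x(\mu_j)=\beta_jd_j\,\psi_j(x).
$$

*Proof.* Clearly $p(0)=\mathbf 1$. In the eigenbasis,

$$
p(z)=\sum_k\beta_k\psi_k\prod_{l\ne k}(1-z/\mu_l),
$$

which gives the value at $\mu_j$.

Since $L\mathbf 1=(a_{i0})_i$, we have $(I-zA^{-1})^{-1}\mathbf 1=(L-zM)^{-1}(a_{i0})_i$. By Cramer's rule, $p_x(z)\det L$ is the determinant of $L-zM$ with column $x$ replaced by $(a_{i0})_i$.

Expand this determinant over permutations, grouping them by the cycle that contains $x$. A cycle $(x=x_1,x_2,\dots,x_n)$ has sign $(-1)^{n-1}$. Its entries are $-a_{x_1x_2},\dots,-a_{x_{n-1}x_n}$ and $a_{x_n0}$. The signs cancel, and we obtain

$$
p_x(z)\det L=\sum_\Pi a(\Pi)\,\det(L-zM)_{U(\Pi)}. \tag{12}
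$$

Here $\Pi$ runs over the self-avoiding paths from $x$ to the leader, $a(\Pi)\ge0$ is the product of the weights along $\Pi$, and $U(\Pi)$ is the set of followers not on $\Pi$. The subscript denotes a principal submatrix, and an empty determinant equals $1$. Since $x\notin U(\Pi)$, the inertia $m_x$ does not occur in (12).

For any $U$ we have

$$
\det(L-zM)_U=\det L_U\prod_k(1-z/\mu_k^U),
$$

where the $\mu_k^U$ are the ordered eigenvalues of $M_U^{-1}L_U$. Here $\det L_U>0$, and $\mu_k^U\ge\mu_k$ by the min–max principle. As $p_x(0)=1$, formula (12) expresses $p_x$ as a convex combination of the products $\prod_k(1-z/\mu_k^U)$. Each of them has modulus at most $e^{\omega(|z|)}$. ∎

### 3.2 A quantitative Kalman condition

Varying $m_x$ moves the eigenvalues but leaves $p_x$ fixed. An eigenvalue is therefore unlikely to fall where $p_x$ is very small, provided that it does move. Every eigenvalue moves with at least one of the inertias, and this gives the following result.

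**Proposition 6.** *There is an absolute constant $C_0\ge1$ such that, for every network and under (R), with probability at least $1-\varepsilon$,*

$$
|\beta_jd_j|\ge\exp\big(-C_0\,\ell\,\omega(\mu_j)\big)\qquad(1\le j\le N). \tag{K}
$$

*Proof.* Let $\bar\mu_k$ be the ordered eigenvalues of $L$. By the min–max principle, $\bar\mu_k/2\le\mu_k\le\bar\mu_k$. The same principle shows that $\mu_j$, as a function of $m\in(0,\infty)^N$, is locally Lipschitz, nonincreasing in each variable, and homogeneous of degree $-1$.

By Rademacher's theorem and (R), $\mu_j$ is almost surely differentiable at $m$. Euler's identity then reads $-\sum_xm_x\,\partial_{m_x}\mu_j=\mu_j$. Hence, almost surely, for each $j$ there is an $x$ with

$$
-\partial_{m_x}\mu_j\ge\frac{\bar\mu_j}{4N}. \tag{13}
$$

Define the deterministic numbers

$$
W_j=\sum_k\log\Big(1+4e\frac{\bar\mu_j}{\bar\mu_k}\Big),\qquad \eta=\frac{\delta\varepsilon}{32N^3},\qquad h=2+\log\frac{3e}{2\eta}.
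$$

Then $h$ is at most an absolute constant times $\ell$. By concavity, $W_j\le\omega(8e\mu_j)\le8e\,\omega(\mu_j)$. By Lemma 5, $\log|p_x(z)|\le W_j$ for $|z|\le2e\bar\mu_j$.

Let $\Omega_{j,x}$ be the event that the derivative in (13) exists, that (13) holds, and that $\log|p_x(\mu_j)|<-hW_j$. Fix all the inertias except $m_x$. By Lemma 5, this fixes the set

$$
X=\{s\in[0,\bar\mu_j]:\log|p_x(s)|<-hW_j\}.
$$

By Lemma 3, $X$ has Lebesgue measure at most $8\eta\bar\mu_j$. The map $m_x\mapsto\mu_j$ is monotone and Lipschitz on $[1,2]$, so a change of variables gives

$$
\int_{\{m_x\in[1,2]\,:\,\mu_j\in X\}}|\partial_{m_x}\mu_j|\,dm_x\le8\eta\bar\mu_j .
$$

In view of (13), the values of $m_x$ for which $\Omega_{j,x}$ occurs form a set of measure at most $32\eta N$. By (R),

$$
\mathbb P(\Omega_{j,x})\le32\eta N/\delta=\varepsilon/N^2.
$$

With probability at least $1-\varepsilon$, none of these $N^2$ events occurs. For each $j$, choose $x$ as in (13). Since $|\psi_j(x)|\le\sqrt{2N}$, Lemma 5 gives

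$$
\sqrt{2N}\,|\beta_jd_j|\ge|p_x(\mu_j)|\ge\exp\big(-8eh\,\omega(\mu_j)\big).
$$

The factor $\sqrt{2N}\le e^{\ell}$ is absorbed in the exponent because $\omega(\mu_j)\ge\log2$. ∎

This is the only use of probability in the proofs of Theorems 1 and 2. Their conclusions hold for every choice of inertias that satisfies (K).

### 3.3 The upper bound in Theorem 2

Assume (K) and fix $T>0$. Let $r\ge0$ maximize $\omega(r)-rT/16$. Then $\omega'(r)\le T/16$ and $\omega(r)\ge rT/16$, so

$$
\omega(r)\le2\big(\omega(r)-rT/32\big)\le2\Lambda(T/32).
$$

Apply Lemma 4 with this $r$, with $\tau=T/8$ and with the full index set. The functions $w_j$ are supported in $[0,T/2]$. By (8), the control

$$
u(t)=-\sum_{j=1}^N\frac{\langle y^0,\psi_j\rangle\,e^{-\mu_jT/2}}{\mu_j\beta_jd_j}\,w_j(t-T/2) \tag{14}
$$

gives $y(T)=0$. It is continuous and vanishes at $0$ and $T$. Since $|\langle y^0,\psi_j\rangle|\le\|y^0\|$ and $\sum1/\mu_j=H$,

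$$
\|u\|_\infty\le\|y^0\|\,\frac{8H}T\,e^{2\Lambda(T/32)}\max_j\exp\Big(C_0\ell\,\omega(\mu_j)-\frac{\mu_jT}2\Big).
$$

Use (10) and the bound $8e\le e^{5\omega(\mu_j)}$, and put $C_1=C_0+5$. For $y^0\ne0$ we get

$$
\begin{aligned}
\log\frac{\|u\|_\infty}{\|y^0\|}&\le3\Lambda(T/32)+\max_j\Big(C_1\ell\,\omega(\mu_j)-\frac{\mu_jT}4\Big)-\frac{\mu_1T}4\\
&\le3\Lambda(T/32)+C_1\ell\,\Lambda\Big(\frac T{4C_1\ell}\Big)-\frac T{4H}.
\end{aligned}
$$

This proves (6) with $C_*=\max\{32,4C_1\}$. Since $\Lambda(H)=0$, it also gives $T_c\le C_*\ell H$.

### 3.4 The lower bound in Theorem 2

If some eigenvector is orthogonal to $\mathbf 1$, then $K(T)=\infty$ by (8). We may therefore assume that the eigenvalues are simple, that all $\beta_j\ne0$, and that $K=K(T)$ is finite.

Let $u$ steer $y^0=\mathbf 1$ to zero with $\|u\|_\infty\le K$, and put

$$
F(z)=1+z\int_0^Te^{zt}u(t)\,dt .
$$

By (8), $F$ vanishes at every $\mu_j$. Thus $f=F/q$ is entire and $f(0)=1$. Moreover,

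$$
|F(z)|\le(1+KT|z|)\,e^{T(\operatorname{Re}z)^+}.
$$

The function $f(z)q(-z)e^{-Tz}/(1+Tz)$ is holomorphic and bounded on the closed right half-plane. On the imaginary axis $|q(-z)|=|q(z)|$, so its modulus there is at most $1+K$. By the Phragmén–Lindelöf principle, this bound holds on the whole half-plane.

We also have $|q(z)|\ge e^{\omega(|\operatorname{Re}z|)}$ when $\operatorname{Re}z\le0$. Apply this to $q(z)$ on the left half-plane and to $q(-z)$ on the right one. For every $z=re^{i\theta}$ we find

$$
\log|f(z)|\le\log(1+K)+\log(1+Tr)+Tr(\cos\theta)^+-\omega(r|\cos\theta|).
$$

By concavity, $\omega(r|\cos\theta|)\ge|\cos\theta|\,\omega(r)$. The mean of $\log|f|$ over the circle is at least $\log|f(0)|=0$. Hence

$$
\log(1+K)\ge\frac2\pi\omega(r)-\frac{Tr}\pi-\log(1+Tr)\ge\frac2\pi\big(\omega(r)-3Tr\big).
$$

Taking the supremum over $r$ proves (5). If $K(T)\le1$, then (5) and (10) give $H/(3eT)\le2^{\pi/2}$, so $T\ge H/25$. This completes the proof of Theorem 2. ∎

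## 4 Proof of the main result

We assume (K). Rescaling time replaces $A$ by $HA$ and changes neither (K) nor $\sigma$. We may thus take $H=1$, so that $\mu_j\ge j$ and $\widetilde H\ge1$. In this section $C$ denotes constants that depend only on $\Gamma$.

The proof has four steps.

1. Data of size $e^{-C\ell}$ are steered exactly to zero. This gives (ii).
2. The identity $\sum1/\mu_k=1$ yields a wide spectral gap at bounded height.
3. Controlling the modes below the gap makes the whole nonlinear solution decay.
4. Steps 1 and 3 are combined, and the horizon is made independent of the initial datum.

*Step 1. Small data.* We claim that there is $b=C\ell$ such that every $y^0$ with $\|y^0\|\le e^{-2b}$ is steered to zero within time $C\ell\widetilde H$, with $\|u\|_\infty\le e^b\|y^0\|$. Only (4) and the local Lipschitz property are used here.

For $k\ge0$ put

$$
n_k=(5/4)^k,\qquad \tau_k=\frac1{n_k}+\sum_{j>n_k}\frac1{\mu_j}\le2,\qquad T_k=C_*\ell\,\tau_k .
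$$

An index $j$ exceeds at most $1+5\log j$ of the numbers $n_k$. Therefore $\sum_kT_k\le10C_*\ell\widetilde H$. Furthermore,

$$
\omega(r)-\tau_kr\le n_k\log(1+r)-r/n_k\le2n_k\log n_k\le C(3/2)^k .
$$

By Section 3.3, the linear control (14) in time $T_k$ has cost at most $\exp(C\ell(3/2)^k)$.

Start from a datum of norm $\rho>0$, and let $u$ be its control (14) multiplied by $e^{\gamma t}$. The solution of $\dot z=-A(z-u\mathbf 1)+\gamma z$ with this datum vanishes at $T_k$. By (7),

$$
\|u\|_\infty\le D_k\rho,\qquad\|z(t)\|\le D_k\rho,\qquad D_k=\exp\big(C\ell(3/2)^k\big).
$$

Choose $b=C\ell$ so that, for all $k$,

$$
E_k:=\exp\big(b(3/2)^k\big)\ge\max\{2D_k,\ 4\Gamma T_ke^{\Gamma T_k}D_k^2\}.
$$

Suppose that $E_k\rho<1$, and use the same control in (2). The difference $v=y-z$ satisfies

$$
\dot v=(\gamma-A)v+G(y)-\gamma y,\qquad v(0)=0 .
$$

As long as $\|v\|\le\rho$, we have $\|y\|\le2D_k\rho<1$. Then (4) and (7) give $\|v(t)\|\le E_k\rho^2<\rho$. By continuity, these bounds hold on all of $[0,T_k]$. Thus

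$$
\|y(T_k)\|\le E_k\rho^2,\qquad\max\Big\{\|u\|_\infty,\ \sup_{[0,T_k]}\|y\|\Big\}\le E_k\rho. \tag{15}
$$

Apply this construction on consecutive intervals of lengths $T_0,T_1,\dots$. Let $\rho_k$ be the norm of the state at the start of the interval of length $T_k$, with $\rho_0\le e^{-2b}$. We claim that

$$
\rho_k\le\rho_0e^{2b}E_k^{-2}.
$$

This holds for $k=0$. If it holds for $k$, then $E_k\rho_k\le1/E_k<1$, and (15) gives $\rho_{k+1}\le\rho_k/E_k$. Since $E_k^3=E_{k+1}^2$, the induction is complete.

On the interval of length $T_k$, the state and the control are therefore bounded by $\rho_0e^{2b}/E_k$. This is at most $e^b\rho_0$ and tends to zero. So the concatenated control is continuous, and the state vanishes at time $\sum T_k$. From then on we take $u=0$.

We can now prove (ii). With $u=0$, its hypothesis and $\mu_1\ge1$ give

$$
\frac d{dt}|y|^2\le-\frac2\Gamma|y|^2,\qquad\text{hence}\qquad \|y(t)\|\le e^{\ell-t/\Gamma}\|y^0\|.
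$$

At time $t=\Gamma(2b+2\ell)$ the state has norm at most $e^{-2b-\ell}\|y^0\|\le e^{-2b}$. The claim then provides a control bounded by $\|y^0\|$.

From now on, $G$ satisfies the hypotheses of (i). Note that they imply $|\kappa|\le\Gamma$.

*Step 2. A spectral gap.* Put $g=\Gamma+2$ and consider the intervals $((2n-1)g,(2n+1)g)$, $n\ge1$. If each of the first $n_0$ intervals contains an eigenvalue, then

$$
\sum_{n\le n_0}\frac1{(2n+1)g}\le\sum_k\frac1{\mu_k}=1 .
$$

This bounds $n_0$ in terms of $\Gamma$. Hence there are $\lambda_0=\lambda_0(\Gamma)$ and $\lambda\in[2g,\lambda_0]$ such that $(\lambda-g,\lambda+g)$ contains no eigenvalue. This is the $\lambda_0$ of the theorem. By (9), at most $\lambda_0$ eigenvalues lie in $(0,\lambda_0]$. By (K), (9) and (11), $\sigma\ge e^{-C\ell}$.

Let $J=\{j:\mu_j\le\lambda-g\}$. Let $P$ be the orthogonal projector onto the corresponding eigenvectors, and put $Q=I-P$.

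Suppose that $\dot y=-Ay+\mathcal G(y)$ on an interval $[6,S]$, where the scalar function $\mathcal G$ is $\Gamma$-Lipschitz and vanishes at $0$. The function $V=|Qy|^2-|Py|^2$ satisfies

$$
\tfrac12\dot V\le-(\lambda+g)|Qy|^2+(\lambda-g)|Py|^2+\Gamma|y|^2=-\lambda V-2|y|^2 .
$$

If $Py(S)=0$, multiplying by $e^{2\lambda t}$ and integrating gives

$$
e^{2\lambda S}|y(S)|^2+4\int_6^Se^{2\lambda t}|y|^2\,dt\le e^{12\lambda}|y(6)|^2. \tag{16}
$$

*Step 3. Control of the slow modes.* We claim that for every $S\ge6$ and every $y^0$ there is a continuous control, supported in $[0,6]$, with

$$
\|u\|_\infty\le C\sigma^{-C}\|y^0\|,\qquad|y(S)|\le C\sigma^{-C}e^{-S}\|y^0\|. \tag{17}
$$

If $J$ is empty, take $u=0$ and use (16). We may also assume that $y^0\ne0$.

Take the functions $w_j$ of Lemma 4 for this $J$, with $r=0$ and $\tau=1$. They are supported in $[0,6]$. For $\zeta$ in the range of $P$, put

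$$
u^\zeta=\sum_{j\in J}\frac{\langle\zeta,\psi_j\rangle}{\mu_j\beta_jd_j^J}\,w_j .
$$

Since $|\beta_jd_j^J|\ge(\sigma/\lambda)^{|J|}$ and $|J|\le\lambda$, we have $\|u^\zeta\|_\infty\le C\sigma^{-C}|\zeta|$.

Let $\nu$ be either $\gamma$ or $\kappa$, to be chosen below, and put $B(s)=G(s)-\nu s$. For $0\le\theta\le1$, the function $\nu s+\theta B(s)$ is $\Gamma$-Lipschitz. Let $y$ solve (2) with this nonlinearity and with the control $u=e^{\nu t}u^\zeta$. As in (8),

$$
e^{(A-\nu)S}Py(S)=Py^0+\zeta+\theta\int_0^Se^{(A-\nu)t}PB(y(t))\,dt=:\Phi_\theta(\zeta).
$$

The map $(\theta,\zeta)\mapsto\Phi_\theta(\zeta)$ is continuous. We look for a zero of $\Phi_1$.

Let $\rho\ge\|y^0\|$, and suppose that $\Phi_\theta(\zeta)=0$ with $|\zeta|\le2\rho$. By (7), Gronwall's lemma and (16), there is $D=C\sigma^{-C}\ge1$, independent of $S$, such that

$$
\|u\|_\infty\le D\rho,\qquad\|y(t)\|\le De^{\Gamma t}\rho,\qquad e^{\lambda S}|y(S)|+\Big(\int_0^Se^{2\lambda t}|y|^2dt\Big)^{1/2}\le D\rho. \tag{18}
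$$

The operator $e^{(A-\nu)t}P$ has norm at most $e^{(\lambda-2)t}$ with respect to $|\cdot|$. Therefore

$$
|\zeta|\le\rho+\mathcal I,\qquad\mathcal I=\int_0^Se^{(\lambda-2)t}|B(y(t))|\,dt .
$$

Put $\alpha=1/\lambda$, so that $\alpha\Gamma\le1$. We estimate $\mathcal I$ for each choice of $\nu$.

If $\nu=\gamma$, then $|B(s)|\le2\Gamma|s|^{1+\alpha}$ on $\mathbb R$. So $|B(y(t))|\le2\Gamma(D\rho)^\alpha e^t|y(t)|$. By the Cauchy–Schwarz inequality and (18),

$$
\mathcal I\le2\Gamma(D\rho)^{1+\alpha}.
$$

If $\nu=\kappa$, then $|B(s)|\le2\Gamma|s|^{1-\alpha}$ on $\mathbb R$. Jensen's inequality gives $|B(y)|\le2\Gamma|y|^{1-\alpha}$. By Hölder's inequality and (18),

$$
\mathcal I\le2\Gamma\int_0^Se^{-t}\big(e^{\lambda t}|y|\big)^{1-\alpha}dt\le2\Gamma(D\rho)^{1-\alpha}.
$$

Let $D'=(4\Gamma D^2)^\lambda$. If $\|y^0\|\le1/D'$, choose $\nu=\gamma$ and $\rho=\|y^0\|$. Otherwise, choose $\nu=\kappa$ and $\rho=(D')^2\|y^0\|\ge D'$. In both cases $\mathcal I\le\rho/2$.

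Consequently, no $\Phi_\theta$ vanishes on the sphere $|\zeta|=2\rho$. The map $\Phi_0(\zeta)=Py^0+\zeta$ has Brouwer degree one on the enclosed ball, so $\Phi_1$ has a zero there. Since $\rho\le C\sigma^{-C}\|y^0\|$, the bounds (18) for this zero give (17).

*Step 4. Conclusion.* Apply Step 3 with $S=C\ell+\log^+\|y^0\|$. Since $\sigma\ge e^{-C\ell}$, the constant in $S$ can be chosen so that

$$
\|y(S)\|\le\sqrt{2N}\,|y(S)|\le e^{-2b}\min\{1,\|y^0\|\}.
$$

Step 1 then steers the state to zero with a control bounded by $\|y^0\|$. We have obtained the cost claimed in (i), within the time

$$
T'+\log^+\|y^0\|,\qquad T'=C\ell\widetilde H\ge1. \tag{19}
$$

Put $Y=\Gamma T'e^{\Gamma T'}$. If $\|y^0\|\le Y$, the time (19) is at most $C\ell\widetilde H$, and we are done.

Suppose that $\|y^0\|>Y$. The linear function $s\mapsto\kappa s$ satisfies the hypotheses of (i) with the same $\Gamma$. Apply (19) to it with the datum $y^0/\|y^0\|$, and multiply the control by $\|y^0\|$. This gives a control, bounded by $C\sigma^{-C}\|y^0\|$, that steers $y^0$ to zero at time $T'$ for the linear equation.

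Use this control in the nonlinear equation. Since $|G(s)-\kappa s|\le\Gamma$, Duhamel's formula and (7) give $\|y(T')\|\le Y<\|y^0\|$. We are back in the previous case, and Theorem 1 is proved. ∎

## 5 Examples and optimality

All nonzero weights in this section equal $1$.

### 5.1 Time scales

The resistance $R_i$ is at most the graph distance from $i$ to the leader. Hence $H\le2(1+\dots+N)=N(N+1)$. Standard resistance estimates (see [5]) give the following orders of magnitude.

| Network | Order of $H$ |
|---|---|
| Chain or ring | $N^2$ |
| Square grid in the plane | $N\log N$ |
| Cubic grid in fixed dimension $d\ge3$ | $N$ |
| Expander of bounded degree | $N$ |
| Complete graph | $1$ |

On the chain, [20] allows any fixed multiple of $N^2$ as the horizon. This has no analogue for exact control on general networks. If the degrees are at most $\Delta$, then $\mu_k\le2\Delta$, and taking $r=2\Delta$ gives $\Lambda(3T)\ge N\log2-6\Delta T$. By (5), the cost is at least exponential in $N$ for $T\le N/(12\Delta)$. On expanders and cubic grids, this horizon is a fixed fraction of $H$.

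### 5.2 A chain led from one end

The only path from agent $N$ to the leader visits every follower. By (12), $p_N\equiv1$, so $|\beta_jd_j\psi_j(N)|=1$. The Cauchy–Schwarz inequality along the chain gives

$$
\psi_j(N)^2\le N\,\psi_j^TL\psi_j\le2N^2\mu_j\le4H\mu_j\le(1+H\mu_j)^2 .
$$

By (9), $|\beta_jd_j|\ge e^{-\omega(\mu_j)}$ for every choice of inertias.

Section 3.3 then applies with $\ell$ replaced by $1$. So $T_c$ is comparable to $H$, and the lower bound on $T_c$ in Theorem 2 is attained up to a constant. By (11), $\sigma\ge e^{-2\lambda_0}$, so the cost in Theorem 1(i) is independent of $N$.

### 5.3 A chain led from the middle

**Proposition 7.** *Let the leader be the midpoint of a chain with $N=2n$ followers, whose inertias are independent and uniform on $[1,2]$. Then $H$ and $\widetilde H$ are comparable to $N^2$. There are absolute constants $c,\gamma_0>0$ such that, with probability $1-O(N^{-1/3})$:*

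*(a) $T_c\ge cH\log N$;*

*(b) for $G(s)=\gamma_0s$, some datum with $\|y^0\|=1$ requires $\|u\|_\infty\ge cN^{1/3}$, whatever the horizon.*

*Proof.* The matrix $A$ splits into two independent, identically distributed blocks, one for each arm. By comparison with equal inertias, the $k$-th eigenvalue of each block is comparable to $k^2/n^2$. This gives the orders of $H$ and $\widetilde H$.

Let $\mu$ and $\mu'$ be the first eigenvalues of the two blocks. Each is simple within its block and has a positive eigenvector. If $\varphi$ is the eigenvector of $\mu$, the Cauchy–Schwarz inequality along the arm gives

$$
|\partial_{m_x}\log\mu|=\frac{\varphi(x)^2}{\sum_im_i\varphi(i)^2}\le n\mu\le\frac Cn .
$$

By the Efron–Stein inequality, $\operatorname{Var}\log\mu\le C/n$. By Chebyshev's inequality, $|\log\mu-\log\mu'|\le n^{-1/3}$ with probability $1-O(n^{-1/3})$. On this event, rescale time so that $H=1$. Then $\mu,\mu'\le c_1$ and $|\mu-\mu'|\le c_1n^{-1/3}$, for an absolute constant $c_1$.

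Take $G(s)=\gamma s$ and the polarized datum that equals $1$ on the first arm and $-1$ on the second. If $y(T)=0$, projection on the two positive eigenvectors gives

$$
\mu\int_0^Te^{(\mu-\gamma)t}u\,dt=-1,\qquad\mu'\int_0^Te^{(\mu'-\gamma)t}u\,dt=1 .
$$

The derivative of $s\mapsto se^{st}$ is at most $e^{2c_1t}$ on $[0,c_1]$. Subtracting the two identities, we obtain

$$
2\le c_1n^{-1/3}\,\|u\|_\infty\int_0^Te^{(2c_1-\gamma)t}\,dt .
$$

The choice $\gamma=0$ proves (a), and the choice $\gamma=\gamma_0=2c_1+1$ proves (b). ∎

## 6 Conclusions and perspectives

On every connected undirected network with slightly random inertias, one leader can, with high probability, produce exact consensus at bounded cost in the linear model. The time required is the total effective resistance $H$, up to a logarithm. With at most one more logarithm, exact consensus persists for the two classes of nonlinearities in Theorem 1. The factor $N^2$ in [20] is the value of $H$ for a chain. It also follows that a leader of least total resistance, the choice that is optimal against noise [7, 17], is within a logarithmic factor of the fastest one.

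The following questions remain open.

1. Can the assumption that $G$ is at bounded distance from a linear function be removed from Theorem 1(i)?
2. Can $\widetilde H$ be replaced by $H$ in Theorem 1?
3. What is the time scale for many independently controlled leaders, or for directed networks?
4. Does (K) hold when the weights are random and the inertias are equal? Our proof uses the fact that $p_x$ does not depend on $m_x$, which has no immediate counterpart for edges.
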